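\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Primal Dual Active Set Algorithm with Continuation Attains the Donoho--Tanner Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal dual active set algorithm with continuation (PDASC) is an undamped Newton method for $\ell_1$-regularized least squares. Fan, Jiao and Lu proved that it recovers a $T$-sparse signal if the restricted isometry constant of the sensing matrix is at most $1/(4\sqrt T+1)$. For a Gaussian matrix this takes at least order $T^2$ measurements. We prove that PDASC converges globally, with exponentially high probability, once the number of Gaussian measurements exceeds the Donoho--Tanner threshold by any fixed factor larger than one. This sample size is sharp. The result holds for all sparsity levels, all signal magnitudes and any number of Newton steps per regularization parameter, and it is stable under arbitrary noise. After a scalar rescaling of the data, the continuation factor can be chosen independently of the dimensions, and a logarithmic number of Newton steps gives exact recovery from noise-free data. The proof combines a deterministic convergence theorem, which needs an isometry only on the indices close to switching, with a finite sample bound on the joint law of the minimizer and the sensing matrix.
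\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing (CS) \cite{CT,Don} seeks a sparse vector $x^\dag\in\R^p$ from measurements
\[
y=\Psi x^\dag+\eta ,
\]
where $\Psi\in\R^{n\times p}$ usually has far fewer rows than columns and $\eta$ is noise. A standard estimate \cite{CDS,Tib} is a solution of
\begin{equation}\label{lasso}
\min_{x\in\R^p}\ \tfrac12\|\Psi x-y\|^2+\la\|x\|_1 .
\end{equation}
For Gaussian $\Psi$ the reach of this model is known exactly. Let $x^\dag$ have $T$ nonzero entries, let $g$ be standard normal, and put
\begin{equation}\label{omega}
\omega=\omega(T,p)=\min_{\alpha\ge0}\big\{T(1+\alpha^2)+(p-T)\,\EE(|g|-\alpha)_+^2\big\}.
\end{equation}
Without noise, the limit $\la\to0$ of \eqref{lasso} recovers $x^\dag$ with high probability if $n$ is slightly above $\omega$, and fails if $n$ is slightly below $\omega$. This is the Donoho--Tanner phase transition \cite{DT,Sto,CRPW,ALMT}. As $T/p\to0$, one has $\omega\sim2T\log(p/T)$.

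The primal dual active set (PDAS) method, or semismooth Newton method \cite{HIK,GL}, treats \eqref{lasso} by solving one least squares problem per step. It has no line search, and iterations of this type can cycle \cite{BG}. When $n<p$, the next linear system can also be singular. So recovery by the model \eqref{lasso} does not imply recovery by PDAS. Fan, Jiao and Lu \cite{FJL} run at most $J$ steps of PDAS at each of the parameters $\la_s=\la_0\rho^s$, with warm starts, and call the result PDASC. Their main theorem \cite[Theorem 3]{FJL} assumes $\eta=0$, $\rho=2/3$, $J\ge T$, and the restricted isometry property (RIP) with
\begin{equation}\label{oldrip}
\delta_{T+1}\le\frac1{4\sqrt T+1}.
\end{equation}
It concludes that PDASC is well defined, converges to $x^\dag$, and eventually has the correct support. A condition of the same order is used for the $\ell_0$ version in \cite{JJL}. For the $\ell_1$ version with a shifted dual update, \cite{SNAP} allows noise and assumes that the mutual coherence is at most $1/(4T)$. A Gaussian matrix meets these conditions only if $n\gtrsim T^2$.

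Smaller sample sizes are known for other algorithms. A constant multiple of $T\log(ep/T)$ suffices for the proximal gradient homotopy \cite{XZ}, and for active set methods that take the sparsity level as an input \cite{Fou,SDAR}. Rates in terms of $n/\omega$ are known for projected gradient descent, given $\|x^\dag\|_1$ \cite{ORS}. Approximate message passing reaches the threshold $\omega$ in the proportional large system limit \cite{DMM,BLM}. None of these results applies to PDASC.

This paper makes two contributions. First, we prove global convergence of PDASC under a condition that is local to the solution path (Theorem \ref{thm:det}). The columns whose status is close to switching must be nearly isometric after the other active columns have been projected out. The active columns themselves may have any bounded condition number. Second, and mainly, we show that Gaussian matrices satisfy this condition along the whole path whenever $n/\omega$ is bounded below by a constant larger than one. Hence PDASC has the same phase transition as $\ell_1$ minimization (Theorem \ref{thm:main}). The theorem includes noise and the choice $J=1$ used in the experiments of \cite{FJL}.

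Several ingredients have precedents. The bound on the descent cone is Gordon's \cite{Gor}, in the form of \cite{CRPW}. The description of the minimizer of \eqref{lasso} by a scalar soft-thresholding model, and the observation that few indices are close to switching, appear in \cite{BM,MM}. We also need the law of $\Psi$ given the minimizer, and we obtain it from a Kac--Rice formula \cite{AW}. Such formulas have been applied to empirical risk minimization in \cite{AMS}, and a change of variables through the optimality system is used for fixed designs in \cite{Zhou}. The condition for exact support is due to Fuchs \cite{Fuc}, and its Gaussian threshold to Wainwright \cite{Wai}.

Section II recalls the algorithm and states the results. Section III discusses their sharpness and their relation to \eqref{oldrip}. The proofs are in the appendices.

\section{PDASC Algorithm}
\subsection{Notations}
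We write $\|\cdot\|$ for the Euclidean and spectral norms, $G=\Psi^t\Psi$, and $\delta_k$ for the RIP constant of order $k$. For $A\subseteq\{1,\dots,p\}$, the symbols $x_A$, $\Psi_A$ and $G_{AA}$ denote the corresponding subvector and submatrices, and $P_A$ is the orthogonal projector onto the range of $\Psi_A$. The support of $x^\dag$ is $A^\dag$, its complement is $I^\dag$, and $T=|A^\dag|\ge1$. The ratio of the largest to the smallest nonzero $|x_i^\dag|$ is $\mathrm{Dyna}$. We apply
\[
T_\la(t)=(|t|-\la)_+\sign(t),\qquad \sgn_\la(t)=\sign(T_\la(t))
\]
to vectors componentwise. A vector $x^*$ solves \eqref{lasso} if and only if $d^*=\Psi^t(y-\Psi x^*)$ lies in $\la\,\partial\|x^*\|_1$. We then call $(x^*,d^*)$ a KKT pair for $(y,\la)$. For any $\nu>0$ this inclusion is equivalent to $\nu x^*=T_\la(\nu x^*+d^*)$. A unique minimizer is denoted by $x^*(\la)$.

\subsection{PDAS algorithm and continuation technique}
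A \emph{pattern} is a vector $\sigma\in\{-1,0,1\}^p$. Its active set is $A=\supp\sigma$, and $I=A^c$. If $G_{AA}$ is invertible, the \emph{Newton point} of $(\sigma,\la)$ is the pair $(x,d)$ given by
\begin{equation}\label{newton}
x_I=0,\qquad x_A=G_{AA}^{-1}(\Psi_A^ty-\la\sigma_A),\qquad d=\Psi^t(y-\Psi x).
\end{equation}
It satisfies $d_A=\la\sigma_A$. Fix a weight $\gamma\in(0,1]$.

\begin{algorithm}[H]
\caption{PDAS}\label{alg:pdas}
\begin{algorithmic}[1]
\STATE Input: $(x^0,d^0)$, $\la$, and $J\in\{1,2,\dots,\infty\}$.
\FOR{$k=1,2,\dots$}
\STATE Set $\sigma^k=\sgn_\la(\gamma x^{k-1}+d^{k-1})$ and let $(x^k,d^k)$ be the Newton point of $(\sigma^k,\la)$.
\STATE Return $(x^k,d^k)$ if $k=J$, or if $k\ge2$ and $\sigma^k=\sigma^{k-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{PDASC}\label{alg:pdasc}
\begin{algorithmic}[1]
\STATE Input: a positive $\la_0\ge\|\Psi^ty\|_\infty$, $\rho\in(0,1)$, and $J$. Set $(x(\la_0),d(\la_0))=(0,\Psi^ty)$.
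\FOR{stage $s=1,2,\dots$}
\STATE Compute $(x(\la_s),d(\la_s))$ by Algorithm \ref{alg:pdas} at $\la_s=\la_0\rho^s$, starting from $(x(\la_{s-1}),d(\la_{s-1}))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\gamma=1$ this is the algorithm of \cite{FJL}. For other $\gamma$ it is the same algorithm applied to $(\Psi/\sqrt\gamma,\,y/\sqrt\gamma,\,\la/\gamma)$, which leaves the minimizers of \eqref{lasso} unchanged. Such a weight is customary in PDAS methods \cite{HIK,GL}. We call a stage \emph{well defined} if its linear systems are nonsingular and it ends after finitely many steps.

\subsection{Convergence analysis}
In the next definition, $B$ consists of indices that are safely active, and $N$ contains all indices that are close to switching.

\begin{definition}\label{def:reg}
Let $L\ge1$, $\nu_0\in[1/L,1]$, $\theta\in(0,\frac12]$, and let $\delta,m,R$ be positive reals. The pair $(y,\la)$ is \emph{regular} with these parameters if there are a KKT pair $(x^*,d^*)$, disjoint index sets $B,N$ and a number $\nu\in[\nu_0,1]$ with the following properties.
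\begin{enumerate}
\item[(R1)] $|x_i^*|\ge\theta\la$ for $i\in B$, and $|d_i^*|\le(1-\theta)\la$ for $i\notin B\cup N$.
\item[(R2)] $\|y-\Psi x^*\|\le R\la$ and $|B\cup N|+m\le R^2$.
\item[(R3)] If $|E|\le m$ and $U=B\cup N\cup E$, the eigenvalues of $G_{UU}$ lie in $[1/L,L]$. If $|E|\le m+1$, then $\|\Psi_E\|^2\le L$.
\item[(R4)] If $|E|\le m$ and $D=N\cup E$, then $\Sigma_D:=\Psi_D^t(\Id-P_{B\setminus D})\Psi_D$ satisfies $\|\Sigma_D-\nu\,\Id\|\le\delta$.
\end{enumerate}
\end{definition}

Regularity persists when $\theta$ is decreased. It implies that the minimizer is unique, by Lemma \ref{lem:stab} below.

\begin{theorem}\label{thm:det}
Let $(y,\la_s)$ be regular, with the same parameters, for all $0\le s\le\bar s$, where $\bar s\le\infty$. Let $q\in[\frac12,1)$ and
\[
K=\frac{4L^3}\gamma,\qquad c_*=\frac{(1-q)\theta}{80K^2L},\qquad
\ell=\begin{cases}\sqrt m,&\gamma\le(1+q)\nu_0,\\ \min(1,\sqrt m),&\text{otherwise.}\end{cases}
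\]
Assume $\delta\le(1-q)/(4K)$ and $(1-\rho)R\le c_*\ell$. Then the following hold for every $1\le J\le\infty$.
\begin{enumerate}
\item[(i)] Each stage $s\le\bar s$ is well defined, its active sets have at most $|B\cup N|+m$ elements, and $\|x(\la_s)-x^*(\la_s)\|\le R\la_s$. If $J=\infty$, then $x(\la_s)=x^*(\la_s)$.
\item[(ii)] Suppose also that $\bar s=\infty$, $\eta=0$, $G_{A^\dag A^\dag}$ is invertible, and the vector
$d^\dag=\Psi^t\Psi_{A^\dag}G_{A^\dag A^\dag}^{-1}\sign(x^\dag_{A^\dag})$
satisfies $\|d^\dag_{I^\dag}\|_\infty\le1-\theta$. Then $x(\la_s)\to x^\dag$, and $\supp x(\la_s)=A^\dag$ for all large $s$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

We now turn to the main result.

\noindent\textbf{Assumption 1:} The signal $x^\dag$ is fixed, $\Psi$ has independent $\mathcal N(0,1/n)$ entries, and
\[
\omega(T,p)\le(1-\eps)^2n\qquad\text{for some }\eps\in(0,1).
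\]

\begin{theorem}\label{thm:main}
Let Assumption 1 hold. There are constants $c\in(0,\frac12)$ and $C$, depending only on $\eps$ and $\gamma$, with the following property. Put
\begin{equation}\label{rho0}
\rho_0=\begin{cases}1-c,&\gamma<2\eps\ \text{ or }\ T\le cn,\\ 1-c/\sqrt T,&\text{otherwise.}\end{cases}
\end{equation}
With probability at least $1-Ce^{-cn}$, the following hold simultaneously for all $\eta$, all admissible $\la_0$, all $\rho\in[\rho_0,1)$ and all $1\le J\le\infty$.
\begin{enumerate}
\item[(i)] Every stage $s$ with $\sqrt T\la_s\ge C\|\eta\|$ is well defined, and
\[
\|x(\la_s)-x^\dag\|\le C\sqrt T\,\la_s .
\]
If $J=\infty$, such a stage returns $x^*(\la_s)$. In particular, for $\eta=0$ the whole algorithm is well defined and $x(\la_s)\to x^\dag$ geometrically.
\item[(ii)] If $\eta=0$ and $2T\log p\le(1-\eps)^2(n-T)$, then, outside a further event of probability at most $p^{-\eps}$, the support of $x(\la_s)$ is $A^\dag$ for all large $s$.
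\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
\begin{enumerate}
\item Every weight $\gamma$, including $\gamma=1$, reaches the threshold $\omega$. The weight affects only the guaranteed speed of continuation. The factor $\rho_0$ is independent of $n,p,T$ for $\gamma=\eps$. For $\gamma=1$ it is so when $n/\omega$ stays above a constant larger than $4$, or when $T/n$ is small.
\item The noise may depend on $\Psi$, so it can include the contribution of the tail of an approximately sparse signal. If $0<C\|\eta\|\le\sqrt T\la_0$, the last stage covered by (i) has error at most $2C^2\|\eta\|$.
\end{enumerate}
\end{remark}

\subsection{Selection of $\la$ and complexity analysis}
The modified discrepancy principle (MDP) of \cite{FJL} refits $y$ by least squares on the last active set $A_s$ of stage $s$. It returns this fit as soon as the residual is at most the noise level. With this rule, exact recovery does not need the extra condition in Theorem \ref{thm:main}(ii).

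\begin{corollary}\label{cor}
Let Assumption 1 hold, and let $\eta=0$, $\la_0=\|\Psi^ty\|_\infty$ and $\rho\in[\rho_0,1)$. With probability at least $1-Ce^{-cn}$, PDASC with the MDP returns exactly $x^\dag$ after at most $C\log(2T\,\mathrm{Dyna})/(1-\rho)$ stages.
\end{corollary}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For $J=1$ and $\rho=\rho_0$, the total number of linear systems is therefore $O(\log(2T\,\mathrm{Dyna}))$ in the first case of \eqref{rho0}, and $O(\sqrt T\log(2T\,\mathrm{Dyna}))$ in the second.

\section{Sharpness and Comparison}
\subsection{Sharpness of the sample size}
Let $\mathfrak d$ be the statistical dimension of the descent cone of $\|\cdot\|_1$ at $x^\dag$. By \cite[Proposition 1]{FM}, $\sqrt{\mathfrak d}\ge\sqrt\omega-6$. By the kinematic bounds of \cite{ALMT}, if $n\le\mathfrak d-t$ with $t>0$, then $x^\dag$ is the unique solution of $\min\{\|x\|_1:\Psi x=\Psi x^\dag\}$ with probability at most $4\exp(-c't^2/(\mathfrak d+t))$, where $c'>0$ is absolute. This problem has a unique solution almost surely \cite{CT}, and for $\eta=0$ the minimizers of \eqref{lasso} converge to it as $\la\to0$.

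Now let $n\le(1-\eps)\omega$ and $\omega\to\infty$. With probability tending to one, these minimizers do not converge to $x^\dag$. A repeated pattern in Algorithm \ref{alg:pdas} gives a KKT pair. So for $J=\infty$ and any $\rho$, PDASC is either not well defined or does not converge to $x^\dag$. Thus $\omega$ cannot be replaced by any smaller multiple of $\omega$ in Assumption 1.

The extra condition in Theorem \ref{thm:main}(ii) also comes from the model. It is, to leading order, Wainwright's threshold $2T\log(p-T)$ for signed support recovery by \eqref{lasso} \cite{Wai}.

\subsection{Comparison with the RIP condition}
Theorem \ref{thm:main} concerns one fixed signal, whereas \eqref{oldrip} covers all $T$-sparse signals at once. The deterministic Theorem \ref{thm:det} applies in that setting too. If $\delta_{2T}\le\delta\le1/16$, the hypotheses of Lemma \ref{lem:sparse} below hold with $\eps=\frac12$ and $m=T/2$, because $\|P_{A^\dag}\Psi_E\|\le\delta/\sqrt{1-\delta}$ for $E\subseteq I^\dag$ with $|E|\le T$. Moreover, $\delta_{2T}\le4\delta_{T+1}$ by \cite[Corollary 3.4]{NT}, and \eqref{oldrip} gives $\|d^\dag_{I^\dag}\|_\infty\le\frac14$. Hence, for $T$ larger than an absolute constant, Theorem \ref{thm:det} yields the conclusions of \cite[Theorem 3]{FJL} under \eqref{oldrip}, for every $J\ge1$. It does so with an absolute $\rho$ close to one, and we make no claim for $\rho=2/3$.

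\section{Conclusion}
For Gaussian measurements, PDASC converges globally throughout the region in which $\ell_1$ minimization succeeds, and one Newton step per parameter is enough. Three questions remain open. First, for $\gamma=1$, $\eps\le\frac12$ and $T$ proportional to $n$, our proof needs $1-\rho=O(T^{-1/2})$ to prevent single coordinates from oscillating between the two signs. We do not know whether this is necessary. Second, the constants are far from optimized and give no practical value of $\rho$. Third, Lemma \ref{lem:kr} is specific to Gaussian matrices, so Bernoulli and partial cosine matrices need another argument.

\appendices

\section{Proof of Theorem \ref{thm:det}}
We begin with a counting estimate. If (R3) holds and $z\in\R^n$, then
\begin{equation}\label{count}
\|z\|\le\frac{\theta\la\sqrt m}{10\sqrt L}\quad\Longrightarrow\quad \#\{i:|\Psi_i^tz|\ge\theta\la/2\}\le\frac m{25}.
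\end{equation}
Otherwise a set $E$ of $\lfloor m/25\rfloor+1$ such indices would give $\|\Psi_E^tz\|^2>\theta^2\la^2m/100\ge L\|z\|^2$, contrary to (R3).

\begin{lemma}\label{lem:stab}
Let $(x^*,d^*)$ and $(x',d')$ be KKT pairs for $(y,\la)$ and $(y',\la')$, with residuals $r=y-\Psi x^*$ and $r'=y'-\Psi x'$. Let $\Delta\ge\|y'-y\|+|1-\la'/\la|\,\|r\|$.
\begin{enumerate}
\item[(a)] $\|r'-r\|\le\Delta$ and $\|\Psi(x'-x^*)\|\le\Delta$.
\item[(b)] Suppose that $(x^*,d^*)$ satisfies Definition \ref{def:reg}, $(1-\theta/2)\la\le\la'\le\la$, and $\Delta\le\theta\la\sqrt m/(10\sqrt L)$. Then $\|x'-x^*\|\le\sqrt L\Delta$, the set
\[
E'=\{i:\max(|x_i'-x_i^*|,|d_i'-d_i^*|)\ge\theta\la/2\}
\]
has at most $2m/25$ elements, and $\supp x'\subseteq B\cup N\cup E'$.
\item[(c)] If in addition $\la'=\la$, then $(y',\la)$ is regular with $(\theta,m,R)$ replaced by $(\theta/2,m/2,2R)$. The quantity $|B\cup N|+m$ does not increase.
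\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Put $z=r'-r$, $z_1=y'-y$ and $z_2=(\la'/\la-1)r$. Then $\Psi(x'-x^*)=z_1-z$. Monotonicity of the subdifferential gives
\[
0\le\langle x'-x^*,\,d'-(\la'/\la)d^*\rangle=\langle z_1-z,\,z-z_2\rangle .
\]
So $z$ lies in the ball having the segment $[z_1,z_2]$ as a diameter. Hence both $\|z\|$ and $\|z_1-z\|$ are at most $\|z_1\|+\|z_2\|\le\Delta$.

(b) By \eqref{count}, at most $m/25$ indices have $|d_i'-d_i^*|\ge\theta\la/2$. Any other index outside $B\cup N$ has $|d_i'|<(1-\theta/2)\la\le\la'$, so $x_i'=x_i^*=0$. Now (R3) and (a) give $\|x'-x^*\|\le\sqrt L\Delta\le\theta\la\sqrt m/10$. Thus at most $m/25$ indices have $|x_i'-x_i^*|\ge\theta\la/2$.

(c) Use the sets $B'=B\setminus E'$ and $N'=N\cup E'$. Conditions (R1) and (R2) follow from (a) and (b). If $|E|\le m/2$, then $D=N'\cup E$ equals $N\cup(E'\cup E)$ with $|E'\cup E|\le m$, and $B'\setminus D=B\setminus D$. So (R3) and (R4) are inherited.
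\end{IEEEproof}

Put $\beta=\gamma/(2L)$, so that $\beta\le\min(\gamma/2,\nu)$ and $K=2L^2/\beta$. We measure the error of a pattern against the KKT pair at $\la$ by the vector with entries
\[
e_i(\sigma,\la)=\begin{cases}\beta|x_i^*|,&\sigma_i=0,\\ |\la\sigma_i-d_i^*|,&\sigma_i\ne0.\end{cases}
\]
The next lemma concerns one coordinate at one value of $\la$, so we write simply $e(\sigma)$.

\begin{lemma}\label{lem:scalar}
Let $d^*\in\la\,\partial|x^*|$ and $\sigma\in\{-1,0,1\}$. Let $x,d\in\R$ satisfy $x=0$ if $\sigma=0$, and $d=\la\sigma$ otherwise. Put $\sigma^+=\sgn_\la(\gamma x+d)$ and $w=\nu(x-x^*)+d-d^*$. If either $\gamma\le(1+q)\nu$ or $e(\sigma)+|w|\le2\nu\la$, then
\[
e(\sigma^+)\le q\,e(\sigma)+2|w| .
\]
\end{lemma}
\begin{IEEEproof}
Let $t=\nu x+d$ and $\hat\sigma=\sgn_\la(t)$. The maps $T_\la$ and $\Id-T_\la$ are $1$-Lipschitz, so
\begin{equation}\label{lip}
|T_\la(t)-\nu x^*|\le|w|,\qquad |t-T_\la(t)-d^*|\le|w| .
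\end{equation}
Hence $e(\hat\sigma)\le|w|$, which settles the case $\sigma^+=\hat\sigma$. If $\sigma^+\ne\hat\sigma$, then $\sigma\ne0$, and by symmetry we take $\sigma=1$. Then $x<0$, $t=\la-\nu|x|$, and $\{\sigma^+,\hat\sigma\}=\{0,-1\}$.

Suppose $\sigma^+=0$ and $\hat\sigma=-1$. Then $|x|\le2\la/\gamma$, and \eqref{lip} gives $\nu|x^*|\le\nu|x|+|w|$. So $e(0)\le\la+|w|$. Also $2\la=e(1)+e(-1)\le e(1)+|w|$. Therefore $e(0)\le\frac12e(1)+\frac32|w|$.

Suppose $\sigma^+=-1$ and $\hat\sigma=0$. Then $\gamma|x|>2\la$, and \eqref{lip} gives $|t-d^*|\le|w|$. Thus $2\nu\la<\nu|x|=\la-t\le e(1)+|w|$. The second alternative of the hypothesis is excluded, so $\gamma-\nu\le q\nu$. Therefore
\[
e(-1)=\la+d^*\le2\la-\nu|x|+|w|\le q\nu|x|+|w|\le q\,e(1)+2|w| .
\]
\end{IEEEproof}

Put $a=\theta/(10KL)$ and $\bar q=(1+q)/2$. The next lemma covers a step inside a stage ($\la'=\la$) as well as the passage to the next stage.

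\begin{lemma}\label{lem:step}
Let $(y,\la)$ and $(y,\la')$ be regular with $\la'\le\la$ and $\delta\le(1-q)/(4K)$. Put $e=e(\sigma,\la)$ and $\Delta=(\la-\la')R$, and assume $\max(\|e\|,\Delta)\le a\ell\la$. Then $|\supp\sigma|\le|B\cup N|+m$, the Newton point $(x,d)$ of $(\sigma,\la)$ exists, and $\|x-x^*\|\le K\|e\|$. Moreover, $\sigma^+=\sgn_{\la'}(\gamma x+d)$ satisfies
\[
\|e(\sigma^+,\la')\|\le\bar q\,\|e\|+3K\Delta .
\]
\end{lemma}
\begin{IEEEproof}
Here $x^*,d^*,B,N,\nu$ refer to $\la$, and $(x',d')$ is the KKT pair at $\la'$.

\noindent\textit{Step 1.} Let $E_1=\{i\notin N:\sigma_i\ne\sign x_i^*\}$. By (R1), $e_i\ge\beta\theta\la$ on $E_1$, so $|E_1|\le(a\ell/(\beta\theta))^2\le m/400$. The active set $A$ lies in $U=B\cup N\cup E_1$, so $G_{AA}$ is invertible and $\|\sigma\|\le R$. Put $\xi=x-x^*$ and $\zeta=d-d^*=-G\xi$. The vector $\xi$ is supported in $U$. We have $|\zeta_i|=e_i$ on $A$, $|\xi_i|=e_i/\beta$ on $I$, and $\|\zeta_U\|\le L\|\xi\|$. Hence
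\[
\|\xi\|^2/L\le\|\Psi\xi\|^2=-\langle\xi,\zeta\rangle\le(1+L/\beta)\|e\|\,\|\xi\| .
\]
This gives $\|\xi\|\le K\|e\|\le\theta\la\ell/(10L)$. Since $\|\Psi\xi\|\le\sqrt L\|\xi\|$, it follows with \eqref{count} that $E_2=\{i:\max(|\xi_i|,|\zeta_i|)\ge\theta\la/2\}$ has at most $2m/25$ elements.

\noindent\textit{Step 2.} As $\ell\le\sqrt m\le R$, we have $\la-\la'\le a\la\le\theta\la/2$, and Lemma \ref{lem:stab}(b) applies. Let $D=N\cup E_1\cup E_2\cup E'$, so that $|D\setminus N|\le m$. If $i\in B\setminus D$, then $x_i^*$, $x_i$ and $x_i'$ all have the sign $\sigma_i$, so $\sigma_i^+=\sigma_i$ and $d_i'=\la'\sigma_i$. If $i\notin B\cup D$, then $x_i=x_i'=0$ and $|d_i|<(1-\theta/2)\la\le\la'$, so $\sigma_i^+=0$. Thus $e(\sigma^+,\la')$ vanishes outside $D$.

The vector $\xi$ is supported in $B\cup D$, and $\zeta_{B\setminus D}=0$. Hence $\Psi\xi=(\Id-P_{B\setminus D})\Psi_D\xi_D$ and $\zeta_D=-\Sigma_D\xi_D$. By (R4),
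\begin{equation}\label{near}
\|(\nu\xi+\zeta)_D\|\le\delta K\|e\| .
\end{equation}

\noindent\textit{Step 3.} Put $\tilde x=x+(\la-\la')\sigma/\gamma$ and $\tilde d=d-(\la-\la')\sigma$. Then $\tilde x_I=0$, $\tilde d_A=\la'\sigma_A$, and $\gamma\tilde x+\tilde d=\gamma x+d$. We apply Lemma \ref{lem:scalar} at $\la'$ to $(\tilde x_i,\tilde d_i)$ for $i\in D$. The corresponding vector $w$ is
\begin{equation}\label{wdef}
w=\nu\xi+\zeta+\nu(x^*-x')+(d^*-d')+(\nu/\gamma-1)(\la-\la')\sigma .
\end{equation}
Both $\|x^*-x'\|$ and $\|(d^*-d')_D\|$ are at most $\sqrt L\Delta$. Also $(\la-\la')\|\sigma\|\le\Delta$, $|\nu/\gamma-1|\le1/\gamma$, and $2\sqrt L+1/\gamma\le K$. Therefore
\[
\|w_D\|\le\delta K\|e\|+K\Delta,\qquad \|e(\sigma,\la')_D\|\le\|e\|+K\Delta .
\]
If $\gamma\le(1+q)\nu_0$, the first alternative of Lemma \ref{lem:scalar} holds. Otherwise $\ell\le1$, and $e_i(\sigma,\la')+|w_i|\le4Ka\la\le\la/L\le2\nu\la'$, which is the second alternative. In both cases
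\begin{equation}\label{ptw}
e_i(\sigma^+,\la')\le q\,e_i(\sigma,\la')+2|w_i|,\qquad i\in D .
\end{equation}
Taking norms and using $q+2\delta K\le\bar q$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:det}]
(i) Put $\chi=(1-q)/8$, so that $c_*=\chi a/K$ and $1-\rho\le c_*\le\chi$. We claim that every pattern $\sigma$ used at a parameter $\la$ has $\|e(\sigma,\la)\|\le a\ell\la$. The initial pair is the Newton point of $(0,\la_0)$, and $e(0,\la_0)=0$. Inside a stage, Lemma \ref{lem:step} with $\Delta=0$ reduces $\|e\|$ by the factor $\bar q$. Between stages, $\Delta=(1-\rho)R\la\le\chi a\ell\la/K$, so the new error is at most
\[
(\bar q+3\chi)a\ell\la=(1-\chi)a\ell\la\le a\ell\rho\la .
\]
The claim follows by induction. By Lemma \ref{lem:step}, every Newton point exists and has $\|x-x^*\|\le Ka\ell\la\le R\la$, and the active sets have the stated size.

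Let $J=\infty$. There are finitely many patterns and $\|e\|$ contracts at each step, so $e=0$ after finitely many steps. Then the Newton point is the KKT pair, all later patterns equal $\sign x^*$, and the stage ends. Whenever a pattern repeats, $\|e\|\le\bar q\|e\|$, so the output is $x^*$.

(ii) For small $\la$, the KKT pair is given by $x^*_{A^\dag}=x^\dag_{A^\dag}-\la G_{A^\dag A^\dag}^{-1}\sign(x^\dag_{A^\dag})$, $x^*_{I^\dag}=0$ and $d^*=\la d^\dag$. By the proof of (i), all primal iterates tend to $x^\dag$. So in late stages each $i\in A^\dag$ is active, and $\gamma x_i+d_i\to\gamma x_i^\dag$. Hence all late patterns agree with $\sign x^\dag$ on $A^\dag$, and their errors vanish there.

For $i\in I^\dag$, the error $e_i(\sigma,\la)$ is $0$ if $\sigma_i=0$, and is $\la|\sigma_i-d_i^\dag|\ge\theta\la$ otherwise. In particular $e_i(\sigma,\la')\le e_i(\sigma,\la)$. For such $i$, \eqref{wdef} gives $|w_i|\le|\nu\xi_i+\zeta_i|+2(\la-\la')/\gamma$, and $4(\la-\la')/\gamma\le Kc_*\la\le\chi\theta\la'$. Since $e_i(\sigma^+,\la')$ is either $0$ or at least $\theta\la'$, \eqref{ptw} yields
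\[
(1-\chi)\,e_i(\sigma^+,\la')\le q\,e_i(\sigma,\la)+2|\nu\xi_i+\zeta_i|,\qquad i\in D\cap I^\dag .
\]
By \eqref{near}, each step now multiplies $\|e\|/\la$ by at most $\bar q/(1-\chi)^2<1$. Once $\|e\|<\theta\la$, we have $e=0$ and $x=x^*$, whose support is $A^\dag$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}
From now on Assumption 1 holds. The constants $c,C$ may change from line to line and never depend on $n,p,T$ or the signal. We call an event \emph{likely} if its probability is at least $1-Ce^{-cn}$. By enlarging $C$, we may assume that $n$ exceeds any given constant.

We use two standard Gaussian estimates. If $Z$ is $n_1\times n_2$ with independent $\mathcal N(0,1/n)$ entries, then with probability at least $1-2e^{-nt^2/2}$,
\begin{equation}\label{sv}
\big|\,\|Zz\|-\sqrt{n_1/n}\,\big|\le\sqrt{n_2/n}+t\quad\text{for all unit vectors }z ;
\end{equation}
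see \cite{DS}. Next, let $\mathcal C=\{h:\langle\sign x^\dag,h\rangle+\|h_{I^\dag}\|_1\le0\}$. With probability at least $1-e^{-nt^2/2}$, all unit vectors $h\in\mathcal C$ have $\|\Psi h\|\ge\sqrt{1-1/n}-\sqrt{\omega/n}-t$; see \cite{Gor} and \cite[Section 3]{CRPW}. So for fixed $\bar\eps\in(0,\eps)$ it is likely that
\begin{equation}\label{gordon}
\|\Psi h\|\ge\bar\eps\|h\|\quad\text{for all }h\in\mathcal C .
\end{equation}
Let $\bar x$ be any vector with $\sign\bar x=\sign x^\dag$, let $(x^*,d^*)$ be a KKT pair for $(\Psi\bar x,\la)$, and put $h=x^*-\bar x$. Then
\[
\|\Psi h\|^2=-\langle d^*,h\rangle\le\la(\|\bar x\|_1-\|x^*\|_1)\le-\la\big(\langle\sign x^\dag,h\rangle+\|h_{I^\dag}\|_1\big)\le\la\sqrt T\|h\| .
\]
Thus, on the event \eqref{gordon},
\begin{equation}\label{apriori}
h\in\mathcal C,\qquad \|\Psi h\|\le\la\sqrt T/\bar\eps,\qquad \|h\|\le\la\sqrt T/\bar\eps^2 .
\end{equation}

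We also need $T\le\omega\le n$ and
\begin{equation}\label{entropy}
\sqrt{2T\log(ep/T)}\le\sqrt\omega+4\sqrt T .
\end{equation}
To prove \eqref{entropy}, put $z=\omega/T\ge1$ and let $\alpha\le\sqrt z$ attain the minimum in \eqref{omega}. We have $\EE(|g|-\alpha)_+^2\ge\PP(\alpha+1\le|g|\le\alpha+2)\ge\frac12e^{-(\alpha+2)^2/2}$. Hence $p/T\le3z\,e^{(\sqrt z+2)^2/2}$, and so $2\log(ep/T)\le(\sqrt z+4)^2$.

The next two propositions are proved in Appendices C and D. In both, the sets of Definition \ref{def:reg} satisfy $|B\cup N|+m<n$.

\begin{proposition}\label{prop:sparse}
For each $\delta\in(0,\eps/8]$ there are $\mu,c_0>0$, depending only on $\eps$ and $\delta$, with the following property. If $T\le c_0n$, it is likely that $(\Psi x^\dag,\la)$ is regular for all $\la>0$, with this $\delta$ and with $L=64$, $\nu_0=1$, $\theta=\eps/8$, $m=\mu T$, $R=2\sqrt T$.
\end{proposition}

\begin{proposition}\label{prop:dense}
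Let $\nu_0\in(0,\eps)$ and $c_0>0$. There is $L=L(\eps,\nu_0,c_0)$ such that for each $\delta\in(0,1)$ there are $\mu,\theta>0$, depending only on $\eps,\nu_0,c_0,\delta$, with the following property. If $T\ge c_0n$, it is likely that $(\Psi x^\dag,\la)$ is regular for all $\la>0$, with these $L,\nu_0,\delta,\theta$ and with $m=\mu n$, $R=2\sqrt n/\nu_0$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
If $\gamma<2\eps$, choose $\nu_0\in(\gamma/2,\eps)$ and $q=\max(\frac12,\gamma/\nu_0-1)$. Otherwise take $\nu_0=\eps/2$ and $q=\frac12$. Apply Proposition \ref{prop:sparse} with $\delta=\min\{\eps/8,(1-q)\gamma/(16\cdot64^3)\}$. This fixes $c_0$. If $T>c_0n$, apply instead Proposition \ref{prop:dense} with the chosen $\nu_0$ and with $\delta=(1-q)\gamma/(16L^3)$, which is allowed because $L$ does not depend on $\delta$. In either case $\delta\le(1-q)/(4K)$, $m\ge cT$ and $R\le C\sqrt T$. We may take $\theta\le\eps/4$.

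(i) Let $\sqrt T\la\ge C\|\eta\|$ with $C$ large. By Lemma \ref{lem:stab}, $(y,\la)$ is regular with parameters $(\theta/2,m/2,2R)$, and its minimizer is within $\sqrt L\|\eta\|$ of the noise-free one. With \eqref{apriori} this gives $\|x^*(\la)-x^\dag\|\le C\sqrt T\la$. In Theorem \ref{thm:det} we always have $\ell\ge c$, and we have $\ell\ge c\sqrt T$ if $\gamma<2\eps$ or $T\le c_0n$. So its condition on $\rho$ holds for $\rho\ge\rho_0$, and Theorem \ref{thm:det}(i) gives the assertion.

(ii) Given $\Psi_{A^\dag}$, each $d_i^\dag$ with $i\in I^\dag$ is a centered Gaussian with variance $V=\sign(x^\dag_{A^\dag})^tG_{A^\dag A^\dag}^{-1}\sign(x^\dag_{A^\dag})/n$. The variable $T/V$ has the $\chi^2_{n-T+1}$ law, and $n-T\ge\eps n$. So it is likely that $T/V\ge(1-\eps/4)^2(n-T)$. On that event, the conditional probability that $|d_i^\dag|>1-\eps/4$ is at most
\[
\exp\Big(-\frac{(1-\eps/4)^4}{(1-\eps)^2}\log p\Big)\le p^{-1-\eps}.
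\]
A union bound and Theorem \ref{thm:det}(ii) finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
Let $|A|<n$ and $i\in A^\dag\setminus A$. Conditioning on all columns other than $\Psi_i$ shows that almost surely $y$ is not in the range of $\Psi_A$. On the event of Theorem \ref{thm:main}, each $\Psi_{A_s}$ has full column rank and $|A_s|<n$. So the MDP stops at the first $s$ with $A_s\supseteq A^\dag$, and then it returns $x^\dag$. This inclusion holds once $C\sqrt T\la_s<\min_{i\in A^\dag}|x_i^\dag|$. It is likely that $\|y\|\le2\|x^\dag\|$, and then (R3) gives $\la_0\le2\sqrt{LT}\|x^\dag\|_\infty$. The bound on $s$ follows from $\la_s\le\la_0e^{-(1-\rho)s}$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:sparse}}
We first give a deterministic criterion.

\begin{lemma}\label{lem:sparse}
Let $0<m\le T/2$, $j=\lfloor m\rfloor+1$ and $\delta\le\theta=\eps/8$. Suppose that
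\begin{enumerate}
\item[(S1)] $\|G_{UU}-\Id\|\le\delta$ whenever $U=A^\dag\cup E$ with $|E|\le2m$;
\item[(S2)] $\|P_{A^\dag}\Psi_E\|\le(1-\eps/2)\sqrt{j/T}$ whenever $E\subseteq I^\dag$ with $|E|=j$;
\item[(S3)] $\|\Psi_E\|\le8$ whenever $|E|\le T$.
\end{enumerate}
Then $(\Psi x^\dag,\la)$ is regular for all $\la>0$, with $L=64$, $\nu_0=1$, $R=2\sqrt T$ and $|B\cup N|+m\le2T$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:stab}(a), the residual $r$ and the vector $d^*$ are unique and continuous in $\la$. Let $M(\la)=\{i\in I^\dag:|d_i^*|>(1-\theta)\la\}$. For a minimizer $x^*$, the set $F=\supp x^*\setminus A^\dag$ lies in $M(\la)$. We claim that $|F|\le m$ implies $|M(\la)|\le m$.

If not, choose $E$ with $F\subseteq E\subseteq M(\la)$ and $|E|=j$. Since $(\Id-P_{A^\dag})r=-(\Id-P_{A^\dag})\Psi_Ex_E^*$, we have
\[
\Psi_E^tP_{A^\dag}r=d_E^*+\Sigma x_E^*,\qquad \Sigma=\Psi_E^t(\Id-P_{A^\dag})\Psi_E .
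\]
If $m<1$, then $x_E^*=0$. If $m\ge1$, then $j\le2m$, and (S1) places the eigenvalues of the Schur complement $\Sigma$ in $[1-\delta,1+\delta]$. In both cases $\|\Sigma x_E^*-x_E^*\|\le\delta\|x_E^*\|$. As $d_i^*x_i^*\ge0$, we also have $\|d_E^*+x_E^*\|\ge\max(\|d_E^*\|,\|x_E^*\|)$. Hence
\[
\|\Psi_E^tP_{A^\dag}r\|\ge(1-\delta)\|d_E^*\|\ge(1-\delta)(1-\theta)\la\sqrt j .
\]
On the other hand, $\|P_{A^\dag}r\|\le\|d^*_{A^\dag}\|/\sqrt{1-\delta}\le\la\sqrt{T/(1-\delta)}$. By (S2) we get $(1-\delta)^{3/2}(1-\theta)\le1-\eps/2$, which is false. The claim follows.

Let $\Lambda=\{\la>0:|M(\la)|\le m\}$. This set contains all large $\la$, and it is closed in $(0,\infty)$ by continuity. If $\la\in\Lambda$ and $\la'$ is close to $\la$, every minimizer at $\la'$ is supported in $A^\dag\cup M(\la)$, so $\la'\in\Lambda$ by the claim. Thus $\Lambda$ is also open, and $\Lambda=(0,\infty)$.

Take $B=\emptyset$, $N=A^\dag\cup M(\la)$ and $\nu=1$. Condition (R1) is clear. Conditions (R3) and (R4) follow from (S1), (S3) and $j\le T$. Finally, $r$ lies in the range of $\Psi_N$, so $\|r\|\le\la\sqrt{|N|/(1-\delta)}\le2\sqrt T\la$. This gives (R2).
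\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:sparse}]
Let $m=\mu T$ with $\mu\le\frac12$, and let $\sqrt{2c_0}\le\delta/6$. In particular $2T<n$. By \eqref{entropy}, $2T\log(ep/T)\le25n$. So (S3) is likely, by \eqref{sv} and a union bound over at most $(ep/T)^T$ sets.

By \eqref{sv}, (S1) fails for a given $E$ with probability at most $2e^{-n\delta^2/72}$. The number of sets is at most $(ep/(2m))^{2m}\le\exp(n\mu(25+2\log(1/\mu)))$. We fix $\mu$ so small that (S1) is likely.

Given $\Psi_{A^\dag}$, the matrix $P_{A^\dag}\Psi_E$ is a $T\times j$ Gaussian matrix in a suitable basis. By \eqref{sv} and a union bound, it is likely that all sets $E$ in (S2) satisfy
\[
\|P_{A^\dag}\Psi_E\|\le\sqrt{T/n}+\sqrt{j/n}+\sqrt{2j\log(ep/j)/n}+\eps\sqrt\mu/4 .
\]
Since $j>\mu T$, \eqref{entropy} bounds the right side by
\[
\sqrt{j/T}\,\Big[1-\tfrac34\eps+\sqrt{c_0}\big(5+\mu^{-1/2}+\sqrt{2\log(1/\mu)}\big)\Big].
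\]
For small $c_0$ this gives (S2), and Lemma \ref{lem:sparse} applies.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:dense}}
The difficulty is that the set $B$ in (R4) depends on $\Psi$ and has size proportional to $n$, so a union bound over $B$ is too costly. We condition on the minimizer instead.

Fix $\bar x\in\R^p$, and let $n,p\ge3$. For $u\in\R^p$ put
\[
x=T_1(u),\quad d=u-x,\quad h=x-\bar x,\quad A=\supp x,\quad k=|A|,\quad b=-\langle h,d\rangle .
\]
We call $u$ \emph{optimal} if $Gh+d=0$, that is, if $(x,d)$ is a KKT pair for $(\Psi\bar x,1)$. In that case $b=\|\Psi h\|^2$. On the set $\mathcal U=\{u:k\le n,\ b>0\}$ define
\[
\tau=\sqrt{b/n},\quad \kappa=\frac{\sqrt b}{\|h\|},\quad v=\frac d{\sqrt b},\quad \hat h=\frac h{\|h\|},\quad Q=\Id-\hat h\hat h^t,\quad \varpi(u)=\frac{(n\kappa)^{n-k}e^{-n\kappa}}{(n-k)!}.
\]
Let $W$ be an $(n-1)\times p$ matrix with independent $\mathcal N(0,1/n)$ entries, and put
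\[
G_u=vv^t+QW^tWQ .
\]
For fixed $\tau',\kappa'>0$ let
\[
f_{\tau',\kappa'}(u)=(\kappa')^k(2\pi\tau'^2)^{-p/2}\exp\Big(-\frac{\|\kappa'h+d\|^2}{2\tau'^2}\Big).
\]
The map $u\mapsto\kappa'h+d$ is a coordinatewise bijection with Jacobian $(\kappa')^k$. So $f_{\tau',\kappa'}$ is a product probability density, under which $\kappa'h+d\sim\mathcal N(0,\tau'^2\Id)$.

\begin{lemma}\label{lem:kr}
There is an absolute constant $C$ such that, for every Borel set $\mathcal B$ of pairs $(u,G)$ with $u\in\mathcal U$,
\[
\PP\big(\text{some optimal }u\text{ has }(u,G)\in\mathcal B\big)\le Cn^3\int_{\mathcal U}\frac{(1+\|v\|)^4}\kappa\,\varpi(u)\,\PP\big((u,G_u)\in\mathcal B\big)^{1/2}f_{\tau,\kappa}(u)\,du .
\]
Here $\tau$, $\kappa$ and $v$ are the functions of $u$ defined above.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1.} Fix $h\ne0$ and let $g=\Psi\hat h$, which is independent of $\Psi Q$. Splitting $\R^n$ into the direction of $g$ and its complement gives, in law,
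\[
G=\frac{(Gh)(Gh)^t}{h^tGh}+QW^tWQ,
\]
with $W$ independent of $Gh$. So if $b>0$, the law of $G$ given $Gh=-d$ is that of $G_u$. The component of $Gh$ along $\hat h$ is $\|h\|\|g\|^2$, where $n\|g\|^2\sim\chi_n^2$. Given $g$, the orthogonal component is $\mathcal N(0,\|h\|^2\|g\|^2Q/n)$. At $Gh=-d$ we have $\|g\|=\kappa$ and $\|Qd\|^2=\|d\|^2-b\kappa^2$. Multiplying the two densities shows that the density $\varphi_h$ of $Gh$ satisfies
\begin{equation}\label{dens}
\varphi_h(-d)=\frac{(n/2)^{n/2}}{\Gamma(n/2)}\,\frac{\kappa^{n-2}}{\|h\|}\,(2\pi\tau^2)^{-(p-1)/2}e^{-\|d\|^2/(2\tau^2)} .
\end{equation}

\noindent\textit{Step 2.} Fix a pattern $\sigma$ with active set $A$ of size $k\le n$. On the cell $\{u:\sgn_1(u)=\sigma\}$, the vectors $h$ and $d$ are affine in $u$. In this step we extend these affine maps to $\R^p$. The map $u\mapsto Gh+d$ has determinant $\det G_{AA}$, which is positive almost surely. Let $u_z$ be the preimage of $z\in\R^p$. Let $\Phi(u,G)$ be bounded and continuous, and zero for $u$ outside a compact subset of $\{b>0\}$. For a test function $\psi$, a change of variables gives
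\[
\int\psi(z)\Phi(u_z,G)\,dz=\int\psi(Gh+d)\Phi(u,G)\det G_{AA}\,du .
\]
Taking expectations, we get for almost every $z$
\[
\EE\,\Phi(u_z,G)=\int\varphi_h(z-d)\,\EE\big[\Phi(u,G)\det G_{AA}\mid Gh=z-d\big]\,du .
\]
Both sides are continuous near $z=0$, by dominated convergence and the formulas of Step 1 with $d-z$ in place of $d$. So the identity holds at $z=0$. It is then an identity of measures on $\{b>0\}$, and it extends to nonnegative Borel functions $\Phi$ there. We take for $\Phi$ the indicator of $\mathcal B$ restricted to the cell, sum over $\sigma$, and use the Cauchy--Schwarz inequality. The probability in the lemma is thus at most
\begin{equation}\label{kr}
\int_{\mathcal U}\varphi_h(-d)\,\big\|\det(G_u)_{AA}\big\|_{L^2}\,\PP\big((u,G_u)\in\mathcal B\big)^{1/2}du .
\end{equation}

\noindent\textit{Step 3.} Choose an orthonormal basis of $\R^A\subseteq\R^p$ whose first $(k-2)_+$ vectors are orthogonal to $v$ and $h$. The block of $G_u$ on these vectors is a Wishart matrix. Its determinant is a product of independent variables $\chi^2_{n-i}/n$, $1\le i\le k-2$. Each of the at most two remaining basis vectors $o$ has $o^tG_uo\le\|v\|^2+\|WQo\|^2$, and these bounds are independent of that block. By Fischer's inequality and $\|\chi_l^2\|_{L^2}\le l+1$,
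\[
\big\|\det(G_u)_{AA}\big\|_{L^2}\le C(1+\|v\|)^4\prod_{i=1}^{k-2}\frac{n-i+1}n\le Cn^2(1+\|v\|)^4\frac{n!}{(n-k)!\,n^k}.
\]
Since $\|\kappa h+d\|^2=b-2\kappa b+\|d\|^2$ and $\tau/\|h\|=\kappa/\sqrt n$, formula \eqref{dens} gives
\[
\varphi_h(-d)\,\frac{n!}{(n-k)!\,n^k}=\frac{(n/(2e))^{n/2}}{\Gamma(n/2)}\cdot\frac{n!\,e^n}{n^n}\cdot\frac{\sqrt{2\pi/n}}\kappa\;\varpi(u)\,f_{\tau,\kappa}(u).
\]
By Stirling's formula, each of the first two factors is $O(\sqrt n)$. Substituting in \eqref{kr} proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:dense}]
Put $\bar\eps=(\eps+\nu_0)/2$. By \eqref{entropy} and $T\ge c_0n$, we have $c_0n\le p\le C_0n$ for a constant $C_0\ge1$. Put $C_1=2+\sqrt{C_0}$. We first fix $L$. Given $\delta$, we then fix small constants $\mu_0,t,\mu,\theta$, in this order.

\noindent\textit{Step 1 (global bounds).} By \eqref{sv}, it is likely that $\|\Psi\|\le C_1$. Suppose this holds, and that $\|\Psi z\|<c_1\le1$ for a unit vector $z$ supported on a set $U$ with $|U|\le(1-\nu_0/2)n$. Then some point $z'$ of a fixed $(c_1/C_1)$-net of the unit sphere of $\R^U$ has $\|\Psi z'\|\le2c_1$. The net has at most $(3C_1/c_1)^{|U|}$ points, and $\PP(\|\Psi z'\|\le2c_1)\le(4c_1)^n$. Summing over $U$ gives a probability at most $(2^{C_0}\,12\,C_1c_1^{\nu_0/2})^n$, which is at most $e^{-n}$ for a small constant $c_1$. With $L=\max(C_1^2,c_1^{-2},1/\nu_0)$, it is therefore likely that
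\begin{equation}\label{global}
\text{the eigenvalues of }G_{UU}\text{ lie in }[1/L,L]\text{ whenever }|U|\le(1-\nu_0/2)n .
\end{equation}
By \eqref{sv} and a union bound, there is $\mu_0\in(0,\nu_0/4]$ for which it is likely that $\|G_{DD}-\Id\|\le\delta$ whenever $|D|\le2\mu_0n$. Let $\mathcal G$ be the intersection of these events and \eqref{gordon}.

In Steps 2--4 we fix $\bar x$ with $\sign\bar x=\sign x^\dag$, put $m=\mu n$ with $\mu\le\mu_0$, and put $R=\sqrt n/\nu_0$. We prove that
\begin{equation}\label{single}
\PP\big(\mathcal G\text{ holds and }(\Psi\bar x,1)\text{ is not regular with }|B\cup N|+m\le(1-\nu_0/2)n\big)\le Ce^{-cn}.
\end{equation}
Given this bound on $|B\cup N|+m$, conditions (R2) and (R3) hold on $\mathcal G$ by \eqref{apriori}, \eqref{global} and $\|\Psi\|\le C_1$.

\noindent\textit{Step 2 (range of the parameters).} A minimizer with smallest support has linearly independent active columns, so there is an optimal $u$ with $k\le n$. Assume $\mathcal G$. If $\|d\|^2\le\mu_0n/4$, take $B=\emptyset$, $N=\{i:|d_i|>\frac12\}$ and $\nu=1$. Then $|N|\le\mu_0n$, and (R1) and (R4) hold. Otherwise, put $\tau_0=\sqrt{\mu_0}/(2C_1)$. By \eqref{gordon}, \eqref{apriori} and $\|d\|\le C_1\sqrt b$, the point $u$ lies in
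\[
\mathcal R=\{u\in\mathcal U:\ \tau_0\le\tau\le1/\bar\eps,\ \ \bar\eps\le\kappa\le C_1,\ \ \|v\|\le C_1\}.
\]
On $\mathcal R$, both $\|h\|$ and $\|d\|$ are $O(\sqrt n)$. So $\log f_{\tau',\kappa'}(u)$ is $Cn$-Lipschitz in $(\tau',\kappa')$ on the rectangle $[\tau_0,1/\bar\eps]\times[\bar\eps,C_1]$. A grid of mesh $1/n$ in this rectangle has at most $Cn^2$ points, and
\begin{equation}\label{grid}
f_{\tau,\kappa}(u)\le C\sum_{(\tau',\kappa')\in\text{grid}}f_{\tau',\kappa'}(u),\qquad u\in\mathcal R .
\end{equation}

\noindent\textit{Step 3 (typical minimizers).} Fix $t\in(0,1/L)$ so small that, for all $\nu\in[\nu_0,1]$,
\begin{equation}\label{tchoice}
(\sqrt\nu-t)^2(1-Lt)^2\ge\nu-\delta,\qquad 4t^2+(\sqrt\nu+t+2C_1t)^2\le\nu+\delta .
\end{equation}
For $u\in\mathcal R$ put
\[
B=\{i:|u_i|\ge1+\theta\},\qquad N=\{i:\big||u_i|-1\big|<\theta\},\qquad \nu=1-k/n .
\]
These sets satisfy (R1). Call $u$ \emph{good} if
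\[
\text{(U1) }\nu\ge\nu_0,\qquad\text{(U2) }|N|\le\mu n,\qquad\text{(U3) }\max(\|\hat h_D\|,\|v_D\|)\le t\text{ whenever }|D|\le2\mu n .
\]
A good $u$ has $|B\cup N|+m\le k+2\mu n\le(1-\nu_0/2)n$.

The number $\varpi(u)$ is the probability that a Poisson variable with mean $n\kappa$ equals $n-k$. So $\varpi(u)\le1$. If (U1) fails, the Poisson lower tail bound gives $\varpi(u)\le\exp(-n(\bar\eps-\nu_0)^2/(2C_1))$.

Now draw $u$ from $f_{\tau',\kappa'}$, for a point $(\tau',\kappa')$ of the grid. Then $\kappa'h=\tau'g-d$ with $g\sim\mathcal N(0,\Id)$ and $\|d\|_\infty\le1$. On $\mathcal R$ we have $\|h\|\ge\tau_0\sqrt n/C_1$. Hence, for $|D|\le2\mu n$,
\[
\|v_D\|\le\frac{\sqrt{2\mu}}{\tau_0},\qquad \|\hat h_D\|\le\frac{C_1}{\tau_0\bar\eps^2}\Big(\frac{\|g_D\|}{\sqrt n}+\sqrt{2\mu}\Big).
\]
There are at most $(eC_0/(2\mu))^{2\mu n}$ such sets $D$. By \eqref{sv}, for all small $\mu$ the probability that $u\in\mathcal R$ violates (U3) is at most $Ce^{-cn}$. The coordinates $u_i$ are independent, with densities at most $C_1/(2\tau_0)$. So, for small $\theta$, (U2) fails with probability at most $2^p(2C_1\theta/\tau_0)^{\mu n}$. Once $\mu$ is fixed, we choose $\theta$ so that this is at most $e^{-n}$.

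\noindent\textit{Step 4 (the projected isometry).} For $D=N\cup E$ with $|E|\le m$, the matrix in (R4) is determined by $G$ through
\begin{equation}\label{var}
\xi^t\Sigma_D\xi=\min\{z^tGz:\ z_D=\xi,\ \supp z\subseteq B\cup D\}.
\end{equation}
So (R4) makes sense for $G_u$. Fix a good $u$. We show that
\begin{equation}\label{cond}
\PP\big(G_u\text{ satisfies \eqref{global} but not (R4)}\big)\le Ce^{-cn}.
\end{equation}

Fix $D$ as above and put $F=B\setminus D=A\setminus D$, so that $k-2\mu n\le|F|\le k$. Let $\Pi$ be the projector onto the orthogonal complement of the columns of $W_F$. Let $\Pi'$ be the projector onto the orthogonal complement of these columns and of $W_{D^c}\hat h_{D^c}$. Both projectors are independent of $W_D$, and almost surely their ranks are within $2\mu n+2$ of $\nu n$. Write $W_F^+$ for the pseudoinverse, and consider the following events.
\begin{enumerate}
\item[(W1)] $\|W\|\le C_1$ and $\|W_F^+\|\le4/\nu_0$.
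\item[(W2)] The singular values of $\Pi W_D$ and $\Pi'W_D$ lie in $[\sqrt\nu-t,\sqrt\nu+t]$.
\item[(W3)] $\|W_D^t(W_F^+)^tw_F\|\le t$ for $w=v$ and for $w=\hat h$.
\end{enumerate}
We bound the failure of (W1) by \eqref{sv} and (U1). For (W2) and (W3) we apply \eqref{sv} conditionally on $W_{D^c}$. Indeed, when $\|W_F^+\|\le4/\nu_0$, the vector in (W3) has at most $2\mu n$ independent centered Gaussian entries, each of variance at most $(4C_1/\nu_0)^2/n$. For small $\mu$ and large $n$, the three events therefore fail with probability at most $Ce^{-c_2n}$, where $c_2>0$ does not depend on $\mu$. There are at most $(eC_0/\mu)^{\mu n}$ sets $E$. We fix $\mu$ so small that Step 3 applies and (W1)--(W3) are likely to hold for all $E$ at once.

Assume these events, and \eqref{global} for $G_u$. Let $\xi\in\R^D$ be a unit vector. For an upper bound in \eqref{var}, take $z_D=\xi$ and $z_F=-W_F^+W_D\xi$. Then $Wz=\Pi W_D\xi$. By (U3) and (W3), both $|\langle v,z\rangle|$ and $|\langle\hat h,z\rangle|$ are at most $2t$. Hence
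\[
z^tG_uz=\langle v,z\rangle^2+\|Wz-\langle\hat h,z\rangle W\hat h\|^2\le4t^2+(\sqrt\nu+t+2C_1t)^2 .
\]
For a lower bound, let $z$ attain the minimum in \eqref{var}. By \eqref{global}, $\|z\|^2/L\le z^tG_uz\le\xi^t(G_u)_{DD}\xi\le L$, so $\|z\|\le L$. By (U3) and (W2),
\[
z^tG_uz\ge\|\Pi'WQz\|^2=\big\|\Pi'W_D\big(\xi-\langle\hat h,z\rangle\hat h_D\big)\big\|^2\ge(\sqrt\nu-t)^2(1-Lt)^2 .
\]
By \eqref{tchoice}, (R4) holds. This proves \eqref{cond}.

Let $\mathcal B$ consist of the pairs $(u,G)$ with $u\in\mathcal R$ for which either $u$ is not good, or $G$ satisfies \eqref{global} but not (R4). By Steps 2 and 3, the event in \eqref{single} implies that some optimal $u$ has $(u,G)\in\mathcal B$. By Lemma \ref{lem:kr} and \eqref{grid}, its probability is at most
\[
Cn^5\max_{(\tau',\kappa')\in\text{grid}}\int_{\mathcal R}\varpi(u)\,\PP\big((u,G_u)\in\mathcal B\big)^{1/2}f_{\tau',\kappa'}(u)\,du .
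\]
The points that are not good contribute at most $Ce^{-cn}$ to the integral, by Step 3. So do the good points, by \eqref{cond}. This proves \eqref{single}.

\noindent\textit{Step 5 (all values of $\la$).} Let $H=\sqrt T/\bar\eps^2+1$, and let $\bar x(\la)$ be the vector $x^\dag/\la$ with its entries clipped to $[-H,H]$. On $\mathcal G$, let $(\bar x(\la)+h,d)$ be a KKT pair for $(\Psi\bar x(\la),1)$. By \eqref{apriori}, $\|h\|_\infty\le H-1$. So undoing the clipping changes no sign of $\bar x(\la)+h$ and decreases no magnitude. Since $d=-Gh$, the pair $(x^\dag+\la h,\la d)$ is a KKT pair for $(\Psi x^\dag,\la)$. Hence regularity of $(\Psi\bar x(\la),1)$ implies regularity of $(\Psi x^\dag,\la)$, with the same sets and parameters.

All $|\bar x_i(\la)|$ are nonincreasing in $\la$. Therefore
\[
\|\bar x(\la)-\bar x(\la')\|\le\big|\,\|\bar x(\la)\|_1-\|\bar x(\la')\|_1\big| ,
\]
and these $\ell_1$ norms lie in $(0,TH]$. So there is a deterministic set of at most $TH+1\le Cn^{3/2}$ points of the curve $\bar x(\cdot)$ such that every point of the curve is within distance $1$ of one of them. By \eqref{single}, it is likely that $\mathcal G$ holds and that all these points give regular pairs. For large $n$ we have $\|\Psi\|\le C_1\le\theta\sqrt{\mu n}/(10\sqrt L)$. Lemma \ref{lem:stab}(c) then gives regularity along the whole curve, with parameters $(\theta/2,\ \mu n/2,\ 2\sqrt n/\nu_0)$. Renaming $\theta$ and $\mu$ completes the proof.
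\end{IEEEproof}

\end{document}
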